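\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Sphere}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\KL}{\mathrm{KL}(\rho\|\rho_0)}
\newcommand{\thss}{\theta^*_\sharp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Tangent-Line Proof of the PAC-Bayesian Bound for\\
Adaptive Sliced-Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive Sliced-Wasserstein distance averages one-dimensional transport costs against a distribution of slices that may be learned from data. Ohana, Nadjahi, Rakotomamonjy and Ralaivola bounded its generalization gap by means of the Donsker--Varadhan formula. We give: i) a proof of their theorem, with the same assumptions and constants, which consists of integrating $e^x\ge 1+x$ over the slice and then over the sample, and ii) an elementary derivation of explicit constants for the three classes of measures they consider, which removes a logarithmic factor and corrects one constant. The ingredients are classical. Compared with the shortest PAC-Bayesian arguments known to us, the gain in i) is a single step, namely the appeal to Jensen's inequality.
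\end{abstract}

\section{Introduction}\label{sec:intro}

The Wasserstein distance compares two probability measures through the cheapest way of moving one onto the other. It is costly to compute in $\R^d$, whereas on the real line it only requires sorting \citep{peyre}. The Sliced-Wasserstein distance (SW) of \citet{rabin} exploits this contrast by averaging the distances between one-dimensional projections. Since some directions separate the measures better than others, \citet{deshpande} and \citet{dsw} fit the distribution $\rho$ of the directions to the observed samples.

One then wants to know whether a distribution $\rho$ that separates the samples also separates the underlying measures. The main theorem of \citet[Theorem~2]{ohana} answers this question. With high probability, and for all $\rho$ at once, the population value of SW is at least its empirical value minus a penalty involving the Kullback--Leibler divergence from a fixed prior. Their proof adapts that of \citet{catoni03}. It passes through a variational formula, bounds the exponential moment of a supremum over $\rho$, and finally corrects for the bias of the empirical distance. To make the penalty explicit, they call on three concentration inequalities \citep{mcdiarmid,kontorovich,lei} and two convergence theorems \citep{fournier,manole}.

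We shorten both parts. The theorem only asks whether a certain threshold is crossed. Once all deterministic terms are moved into the exponent, that threshold is zero, and the tangent to the exponential at zero suffices. The explicit penalties then follow from two short lemmas about a single slice.

Section~\ref{sec:background} fixes the definitions and reviews the earlier proofs. Section~\ref{sec:bounds} states the bounds and explains what is saved. Complete proofs are in the appendix; that of the main theorem is Appendix~\ref{app:main}.

\medskip\noindent\textbf{Notations.}\;
We write $\calP(\mathsf X)$ for the Borel probability measures on $\mathsf X$, and $\calP_p(\mathsf X)$ for those with a finite moment of order $p$. The points $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$ are independent, their empirical measures are $\mu_n$ and $\nu_n$, and $\E$ integrates over them. For $\theta$ in the unit sphere $\Sphere$, $\thss\mu$ is the law of $\langle\theta,x\rangle$ when $x\sim\mu$. The distribution and quantile functions of $\alpha\in\calP(\R)$ are $F_\alpha$ and $F_\alpha^{-1}$. We set $0\log0=0$.

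\section{Background}\label{sec:background}

\subsection{Sliced-Wasserstein Distances}

Let $p\in[1,\infty)$. For $\alpha,\beta\in\calP_p(\R)$, $\W_p^p(\alpha,\beta)$ is the infimum of $\int|u-v|^p\,\dd\gamma(u,v)$ over the couplings $\gamma$ of $\alpha$ and $\beta$.

\begin{definition}[Sliced-Wasserstein distance]
For $\mu,\nu\in\calP_p(\R^d)$ and $\rho\in\calP(\Sphere)$,
\[
\SW_p^p(\mu,\nu;\rho)\doteq\int_{\Sphere}\W_p^p(\thss\mu,\thss\nu)\,\dd\rho(\theta).
\]
\end{definition}

We abbreviate the population and empirical costs of a slice as
\[
w(\theta)\doteq\W_p^p(\thss\mu,\thss\nu),\qquad
w_n(\theta)\doteq\W_p^p(\thss\mu_n,\thss\nu_n).
\]

\subsection{PAC-Bayesian Theory}\label{sec:pac}

PAC-Bayesian bounds \citep{mcallester,catoni07} transfer an estimate under a fixed prior $\rho_0$ to every distribution $\rho$. The price is the divergence $\KL$, equal to $\int f\log f\,\dd\rho_0$ if $\rho$ has a density $f$ with respect to $\rho_0$, and to $+\infty$ otherwise. The usual tool is the change of measure inequality: for bounded measurable $h$,
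\begin{equation}\label{eq:dv}
\int h\,\dd\rho-\KL\le\log Z,\qquad Z\doteq\int e^h\,\dd\rho_0 .
\end{equation}

\noindent\textbf{Earlier proofs.}\;
The formula of \citet{donsker} states that $\log Z$ is the supremum over $\rho$ of the left side of \eqref{eq:dv}. This is the form used by \citet{ohana} and in the survey of \citet{alquier}. The shortest arguments we know rewrite the integral under $\rho$ and apply Jensen's inequality, together with Markov's inequality; see \citet{germain}, \citet{vanerven} and, recently, \citet[Lemma~C.1]{lerasle}.

\medskip\noindent\textbf{The linear bound.}\;
The weaker form of \eqref{eq:dv} with $Z-1$ in place of $\log Z$ is also known (\citealp{nwj}; \citealp[Table~1]{ohnishi}). The closest work to ours is that of \citet{picard}, who obtain a bound of this kind from the scalar Fenchel--Young inequality. They note that it is exponentially loose, and recover \eqref{eq:dv} by optimizing over an additive shift of $h$. Our proof uses the same scalar inequality, with a deterministic shift and no optimization.

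\section{Generalization Bounds for Adaptive SW}\label{sec:bounds}

We first state the generic bound and then its three specializations. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{The Generic Bound}

\begin{theorem}[{\citealp[Theorem~2]{ohana}}]\label{thm:main}
Let $p\in[1,\infty)$, $\mu,\nu\in\calP_p(\R^d)$, $n\ge1$ and $\lambda>0$. Suppose that the numbers $\varphi$ and $\psi$ satisfy
\begin{align}
\E\exp\big(\lambda\{w_n(\theta)-\E w_n(\theta)\}\big)&\le\exp(\lambda^2\varphi/n)
&&\text{for all }\theta\in\Sphere,\label{eq:phi}\\
\E\big|\SW_p^p(\mu_n,\nu_n;\rho)-\SW_p^p(\mu,\nu;\rho)\big|&\le\psi
&&\text{for all }\rho\in\calP(\Sphere).\label{eq:psi}
\end{align}
Fix $\rho_0\in\calP(\Sphere)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\rho\in\calP(\Sphere)$ satisfies
\begin{equation}\label{eq:bound}
\SW_p^p(\mu,\nu;\rho)\ge\SW_p^p(\mu_n,\nu_n;\rho)-\frac{\lambda\varphi}{n}
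-\frac1\lambda\Big\{\KL+\log\frac1\delta\Big\}-\psi .
\end{equation}
\end{theorem}

\noindent\textbf{Link with PAC-Bayesian theory.}\;
As in \citet{catoni07}, we collect the deterministic terms in the exponent, the confidence level included. For the resulting function $h$, \eqref{eq:bound} reads $\int h\,\dd\rho\le\KL$, and $\E Z\le\delta$. Only the \emph{sign} of the right side of \eqref{eq:dv} now matters, and $Z-1$ has the same sign as $\log Z$. The linear bound therefore loses nothing here, however loose it is elsewhere.

\medskip\noindent\textbf{Discussion.}\;
The numbers $\varphi$ and $\psi$ are the $\varphi_{\mu,\nu,p}$ and $\psi_{\mu,\nu,p}(n)$ of \citet{ohana}. As in their proof, $\lambda$ is arbitrary but is fixed before the sample is drawn, and this convention also applies to the specializations below. We need \eqref{eq:phi} only for that $\lambda$, so Theorem~\ref{thm:main} includes the variant in their appendix where $\varphi$ depends on $(\lambda,n)$.

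Compared with the original proof, ours has no variational formula and no supremum over measures. It also has no final bias correction for a data-dependent $\rho$, because \eqref{eq:psi} is used at the outset and only at Dirac masses. Compared with the Jensen--Markov argument, the saving is small. Jensen's inequality uses a tangent at a point that depends on $\rho$ and on the sample, whereas we use one fixed tangent, and we still end with Markov's inequality. Our proof is thus a reduction of that argument and does not bring a new mechanism. Little else seems removable: by Remark~\ref{rem:exact}, the conclusion of the theorem is \emph{equivalent} to $\mathbb P(Z>1)\le\delta$.

The larger saving comes in verifying \eqref{eq:phi} and \eqref{eq:psi}. Lemmas~\ref{lem:mgf} and~\ref{lem:bias}, both classical and each proved in a paragraph, take the place of the five theorems listed in Section~\ref{sec:intro}.

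\subsection{Application to Bounded Supports}

\begin{proposition}\label{prop:bounded}
Let $p\in[1,\infty)$, and let $\mu,\nu$ be supported in a common set of diameter $\Delta<\infty$. Then \eqref{eq:phi} and \eqref{eq:psi} hold for every $\lambda>0$ with
\[
\varphi=\Delta^{2p}/4,\qquad \psi=p\Delta^p/\sqrt n .
\]
\end{proposition}

\citet[Propositions~1 and~2]{ohana} have $\varphi=\Delta^{2p}/2$ and an unspecified constant in $\psi$. We gain the factor two by changing the $2n$ points one at a time rather than in pairs.

\subsection{Application to Sub-Gaussian Measures}

\begin{definition}
A measure $\mu\in\calP(\R^d)$ is \emph{sub-Gaussian with variance proxy $\sigma^2$} if $\E e^{tU}\le e^{\sigma^2t^2/2}$ whenever $t\in\R$, $\theta\in\Sphere$ and $U\sim\thss\mu$.
\end{definition}

\begin{proposition}\label{prop:subg}
Let $p=1$, and let $\mu,\nu$ be sub-Gaussian with variance proxies $\sigma^2,\tau^2$. Then \eqref{eq:phi} and \eqref{eq:psi} hold for every $\lambda>0$ with
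\[
\varphi=\sigma^2+\tau^2,\qquad \psi=2\sqrt\pi\,(\sigma+\tau)/\sqrt n .
\]
\end{proposition}

This $\varphi$ agrees with \citet[Proposition~3]{ohana}. Their $\psi$ has an additional factor $\sqrt{\log n}$, both here and in the next setting.

\subsection{Application to Bernstein Moment Conditions}

\begin{definition}
A measure $\mu\in\calP(\R^d)$ satisfies the \emph{$(\sigma^2,b)$-Bernstein condition} if $\E|U|^k\le\sigma^2k!\,b^{k-2}/2$ whenever $k\ge2$ is an integer, $\theta\in\Sphere$ and $U\sim\thss\mu$.
\end{definition}

\begin{proposition}\label{prop:bern}
Let $p=1$, and let $\mu,\nu$ satisfy the Bernstein condition with parameters $(\sigma^2,b)$ and $(\tau^2,c)$. Put $\sigma_\star=\max(\sigma,\tau)$ and $b_\star=\max(b,c)$. Then, for $0<\lambda<n/b_\star$ and $q>2$, \eqref{eq:phi} and \eqref{eq:psi} hold with
\[
\varphi=\frac{\sigma^2+\tau^2}{1-b_\star\lambda/n},\qquad
\psi=\frac{4q}{q-2}\,\frac{\big(\lceil q\rceil!\,\sigma_\star^2\,b_\star^{q-2}\big)^{1/q}}{\sqrt n}.
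\]
\end{proposition}

\citet[Proposition~4]{ohana} state $\varphi=2\sigma_\star^2n^{-1}(1-2b_\star\lambda/n)^{-1}$. Remark~\ref{rem:bern} shows that the leading factor $n^{-1}$ cannot be correct. Without that factor, their statement follows from Proposition~\ref{prop:bern}. Their main theorem is unaffected.

\section{Conclusion}

The generalization bound for adaptive SW follows, with its exact constants, from one tangent line and an exchange of integrals. Its explicit forms need only two further estimates on the real line. As in \citet{ohana}, the constants for unbounded supports are limited to $p=1$, since the cost $|u-v|^p$ is not Lipschitz on $\R^2$ for $p>1$.

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Preliminaries}\label{app:prelim}

By the triangle inequality for $\W_p$, the function $w^{1/p}$ is Lipschitz in $\theta$, since $\W_p(\thss\mu,\eta^*_\sharp\mu)\le\|\theta-\eta\|(\int\|x\|^p\dd\mu)^{1/p}$ for $\theta,\eta\in\Sphere$, and likewise for $\nu$. In the same way, $w_n$ is jointly continuous in $\theta$ and the sample. Both functions are therefore measurable, and bounded on $\Sphere$ for each sample.

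\section{Postponed Proofs for Section~\ref{sec:bounds}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put
\[
h(\theta)\doteq\lambda\{w_n(\theta)-w(\theta)-\psi\}-\lambda^2\varphi/n+\log\delta,
\]
so that \eqref{eq:bound} reads $\int h\,\dd\rho\le\KL$. At the Dirac mass on $\theta$, \eqref{eq:psi} gives $\E w_n(\theta)\le w(\theta)+\psi$. Hence $\E e^{h(\theta)}\le\delta$ by \eqref{eq:phi}.

Suppose that, for a given sample, some $\rho$ violates \eqref{eq:bound}. Then $\KL<\infty$, so $\rho$ has a density $f$ with respect to $\rho_0$. We have
\[
e^h\ge f+fh-f\log f :
\]
this is trivial where $f=0$, and elsewhere it is $f$ times $e^x\ge1+x$ at $x=h-\log f$. Integrating against $\rho_0$ gives
\[
Z\doteq\int e^h\,\dd\rho_0\ \ge\ 1+\int h\,\dd\rho-\KL\ >\ 1 .
\]
Finally, $Z$ does not depend on $\rho$, and $\mathbb P(Z>1)\le\E Z=\int\E e^{h}\,\dd\rho_0\le\delta$ by Tonelli's theorem.
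\end{proof}

\begin{remark}\label{rem:exact}
Conversely, if $Z>1$, the measure $\rho$ with density $e^h/Z$ has $\int h\,\dd\rho-\KL=\log Z>0$. The set of samples on which \eqref{eq:bound} fails for some $\rho$ is thus exactly $\{Z>1\}$. In particular, it is measurable.
\end{remark}

\subsection{Two Lemmas on a Single Slice}

The rest of the appendix concerns only Propositions~\ref{prop:bounded}--\ref{prop:bern}. In each of them $\mu,\nu\in\calP_p(\R^d)$, because every coordinate has moments of all orders. Fix $\theta$, and write $\alpha=\thss\mu$, $\beta=\thss\nu$, $u_i=\langle\theta,x_i\rangle$ and $v_i=\langle\theta,y_i\rangle$. We use three standard identities \citep[Chapter~2]{peyre}. For $\xi,\zeta\in\calP_p(\R)$,
\begin{equation}\label{eq:1d}
\W_p^p(\xi,\zeta)=\int_0^1|F_\xi^{-1}(s)-F_\zeta^{-1}(s)|^p\,\dd s,\qquad
\W_1(\xi,\zeta)=\int_\R|F_\xi(s)-F_\zeta(s)|\,\dd s,
\end{equation}
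and, with $\kappa$ ranging over the permutations of $\{1,\dots,n\}$,
\begin{equation}\label{eq:match}
w_n(\theta)=\min_\kappa\frac1n\sum_{i=1}^n|u_i-v_{\kappa(i)}|^p .
\end{equation}

The first lemma yields $\varphi$. Case (a) is due to \citet{hoeffding} and \citet{mcdiarmid}. Case (b) is the symmetrization argument of \citet{kontorovich}, stopped before any sub-Gaussian assumption is used, so that it also covers the Bernstein condition.

\begin{lemma}\label{lem:mgf}
Let $U_1,\dots,U_m$ be independent with values in an interval $I$, let $g:I^m\to\R$ be measurable, and let $G=g(U_1,\dots,U_m)$. Suppose that changing any one coordinate from $u$ to $u'$ changes $g$ by at most $D(u,u')$. Then $\log\E e^{G-\E G}\le\sum_i\ell_i$ in each of the following cases:
\begin{itemize}
\item[(a)] $D\equiv a$ and $\ell_i=a^2/8$;
\item[(b)] $D(u,u')=t|u-u'|$ with $t>0$, and $\ell_i=\log(\E e^{tU_i}\,\E e^{-tU_i})<\infty$.
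\end{itemize}
\end{lemma}

\begin{proof}
In both cases $G$ is integrable. Let $m=1$. In case (a), $G$ lies in an interval of length $a$. The function $L(s)=\log\E e^{s(G-\E G)}$ has $L(0)=L'(0)=0$, and $L''(s)$ is the variance of $G$ under a tilted law, hence at most $a^2/4$. Thus $L(1)\le a^2/8$. In case (b), let $U_1'$ be an independent copy of $U_1$. By Jensen's inequality and symmetry,
\[
\E e^{G-\E G}\le\E\cosh\big(g(U_1)-g(U_1')\big)\le\E\cosh\big(t(U_1-U_1')\big)=e^{\ell_1}.
\]
For $m>1$, the function $\bar g=\E g(\,\cdot\,,U_m)$ on $I^{m-1}$ satisfies the same hypothesis. The case $m=1$, applied conditionally on the other variables, gives $\E e^G\le e^{\ell_m}\E e^{\bar g(U_1,\dots,U_{m-1})}$, and we conclude by induction.
\end{proof}

We apply the lemma to $G=\lambda w_n(\theta)$, viewed as a function of the $2n$ points $u_i,v_i$. Each point appears in one term of each sum in \eqref{eq:match}. Hence (a) applies with $a=\lambda\Delta^p/n$ when the points lie in an interval of length $\Delta$, and the Lipschitz condition in (b) holds with $t=\lambda/n$ when $p=1$.

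The second lemma yields $\psi$. The reduction to $\W_1$ follows \citet{manole} and \citet{ohana}. For the bound on $\W_1$ in terms of
\[
J(\alpha)\doteq\int_\R\sqrt{F_\alpha(s)(1-F_\alpha(s))}\,\dd s,
\]
see \citet[Section~3]{bobkov}.

\begin{lemma}\label{lem:bias}
Let $K=1$ if $p=1$, or $K=p\Delta^{p-1}$ if $\alpha,\beta$ are supported in a common interval of length $\Delta$. Then
\[
\E|w_n(\theta)-w(\theta)|\le K\{J(\alpha)+J(\beta)\}/\sqrt n .
\]
Any upper bound on the right side that is uniform in $\theta$ is a valid $\psi$ in \eqref{eq:psi}.
\end{lemma}

\begin{proof}
Write $\alpha_n=\thss\mu_n$ and $\beta_n=\thss\nu_n$. The map $s\mapsto|s|^p$ is $K$-Lipschitz, on $\R$ in the first case and on $[-\Delta,\Delta]$ in the second. The first identity in \eqref{eq:1d} gives
\[
|w_n(\theta)-w(\theta)|\le K\{\W_1(\alpha_n,\alpha)+\W_1(\beta_n,\beta)\}.
\]
Now $F_{\alpha_n}(s)$ has mean $F_\alpha(s)$ and variance $F_\alpha(s)(1-F_\alpha(s))/n$. The second identity and the Cauchy--Schwarz inequality give $\E\W_1(\alpha_n,\alpha)\le J(\alpha)/\sqrt n$, and likewise for $\beta$. For the last claim, integrate over $\theta\sim\rho$.
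\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}

\begin{proof}
Both $\alpha$ and $\beta$ are supported in one interval of length $\Delta$. Lemma~\ref{lem:mgf}(a) bounds the logarithm of the left side of \eqref{eq:phi} by $2n(\lambda\Delta^p/n)^2/8=\lambda^2\Delta^{2p}/(4n)$. The integrand defining $J$ is at most $1/2$ and vanishes outside the interval. Hence $J(\alpha)+J(\beta)\le\Delta$, and Lemma~\ref{lem:bias} gives $\psi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:subg}}

\begin{proof}
In Lemma~\ref{lem:mgf}(b), each $u_i$ contributes at most $\sigma^2t^2$ and each $v_i$ at most $\tau^2t^2$. With $t=\lambda/n$, the total is at most $\lambda^2(\sigma^2+\tau^2)/n$. Chernoff's bound gives $\min\{F_\alpha(s),1-F_\alpha(s)\}\le e^{-s^2/(2\sigma^2)}$, so
\[
J(\alpha)\le\int_\R e^{-s^2/(4\sigma^2)}\,\dd s=2\sqrt\pi\,\sigma .
\]
Likewise $J(\beta)\le2\sqrt\pi\,\tau$, and Lemma~\ref{lem:bias} gives $\psi$.
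\end{proof}

\subsection{Proof of Proposition~\ref{prop:bern}}

\begin{proof}
Let $U\sim\alpha$ and $t=\lambda/n<1/b_\star$. Expanding the exponential,
\[
\E e^{\pm tU}\le1\pm t\,\E U+\frac{\sigma^2t^2}{2(1-bt)}
\le\exp\Big(\pm t\,\E U+\frac{\sigma^2t^2}{2(1-bt)}\Big).
\]
The means cancel in the product of these two bounds. In Lemma~\ref{lem:mgf}(b), each $u_i$ therefore contributes at most $\sigma^2t^2/(1-b_\star t)$, and similarly each $v_i$ at most $\tau^2t^2/(1-b_\star t)$. Summing gives $\varphi$.

H\"older's inequality between the moments of orders $\lceil q\rceil-1$ and $\lceil q\rceil$ gives $\E|U|^q\le r^q$, where $r\doteq(\lceil q\rceil!\,\sigma_\star^2b_\star^{q-2})^{1/q}$. Thus $F_\alpha(s)(1-F_\alpha(s))\le\mathbb P(|U|\ge|s|)\le(r/|s|)^q$, and
\[
J(\alpha)\le\int_\R\min\big\{1,(r/|s|)^{q/2}\big\}\,\dd s=\frac{2qr}{q-2}.
\]
The same bound holds for $\beta$, and Lemma~\ref{lem:bias} gives $\psi$.
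\end{proof}

\begin{remark}\label{rem:bern}
Fix $\theta\in\Sphere$, let $\mu$ be uniform on $\{0,\theta\}$, and let $\nu$ be the Dirac mass at $0$. Both satisfy the $(1,1)$-Bernstein condition. Here $w_n(\theta)$ is the mean of $n$ independent fair Bernoulli variables, so its variance is $1/(4n)$. If \eqref{eq:phi} held with $\varphi=2n^{-1}(1-2\lambda/n)^{-1}$ for all small $\lambda>0$, a second-order expansion at $\lambda=0$ would bound this variance by $4/n^2$. That is false for $n>16$.
\end{remark}

\end{document}
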